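\documentclass[3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\half}{\tfrac12}

\begin{document}
\begin{frontmatter}
\title{Smoothness and Local Extrema of Average Power\\
in Random Weighted Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider weighted voting games with $n\ge3$ players and weights uniformly
distributed on the simplex. Boratyn et al.\ proved that the average normalized
Penrose--Banzhaf index of the $k$-th largest player is a spline in the quota, and
conjectured that it has exactly $k-1$ local extrema. We strengthen their theorem: each
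derivative of the spline is continuous outside a finite set independent of $n$, and is
polynomially bounded in $n$ for quotas bounded away from $1$. We then disprove the
conjecture and find what replaces it. For $k\le(1-\varepsilon)n$ and large $n$, the
number of extrema is bounded in terms of $\varepsilon$ alone. Outside an interval of
length $O(n^{-2})$ next to unanimity there are at most two. Their exact number there
is $0$, $2$ or $1$ according as $k/n$ tends to a point of $[0,e^{-\sqrt6})$,
$(e^{-\sqrt6},e^{-1})$ or $(e^{-1},1)$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $V=\{1,\dots,n\}$, $n\ge3$, be a set of players. A vector $w$ in the probability
simplex $\Delta_n$ and a \emph{quota} $q\in(\half,1)$ determine a \emph{weighted voting
game}, which we identify with its family of winning coalitions:
\[
G(w,q):=\{S\subset V: w(S)\ge q\},\qquad w(S):=\sum_{i\in S}w_i .
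\]
Throughout, the weight vector $W$ is uniformly distributed on $\Delta_n$, and
$F_{n,k}(q)$ is the expected normalized Penrose--Banzhaf index of the player with the
$k$-th largest weight.

The function $F_{n,k}$ tells a designer of voting rules which ranks gain and which lose
when the quota is raised. The general theorem of \citet{B} on its functional form states
that, like the average of any function of the game, it is a spline (a piecewise
polynomial) of degree at most $n-1$. That theorem does not locate the knots, say how the
pieces are joined, or restrict the shape of the curve. From the case $n=3$ and from
simulations, its authors conjectured that $F_{n,k}$ has exactly $k-1$ local extrema in
$(\half,1)$.

We address all three matters. In Sec.~\ref{s:splines} we show that the knots are
rational, that the smoothness at a knot grows with its denominator independently of $n$,
and that each derivative of $F_{n,k}$ is bounded by a power of $n/(1-q)$. In
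Sec.~\ref{s:power} we use this bound to find the asymptotics of the derivatives. These
lead to our main result, Theorem~\ref{t:main}. For $k\le(1-\varepsilon)n$ and large $n$,
the number of local extrema of $F_{n,k}$ is bounded in terms of $\varepsilon$, and at
most two of them lie in $(\half,1-K/n^2)$, where $K=K(\varepsilon)$. We determine the
exact number in that interval whenever $k/n$ stays away from two thresholds,
$e^{-\sqrt6}\approx0.086$ and $e^{-1}\approx0.368$. Between the thresholds, one extremum
is a minimum at distance of order $\sqrt n\,2^{-n}$ from $\half$. We also show that the
conjecture fails already for $n=4$.

\subsection{Related work}

The closest work is that of \citet{B}. Their proof partitions the space of weights and
quotas into polytopes, and we start from the same partition. For the Shapley--Shubik
index with random weights, \citet{JT} showed that expected power is asymptotically
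proportional to weight, and \citet{FOS} found the asymptotics for the largest and the
smallest player. That index is linear in the game, whereas the normalized
Penrose--Banzhaf index is a ratio.

For the latter, \citet{LM} proved asymptotic proportionality to weight at $q=\half$ for a
class of integer weights. Its failure at other quotas was observed numerically by
\citet{CCM} and proved in examples by \citet{LO}; see also \citet{Ku} and \citet{RDPT}.
These works concern values of the index. We know of no earlier asymptotics for the
derivatives of $F_{n,k}$, and of no earlier resolution of the conjecture.

Several of our tools are classical. Differentiation of the volume of a polytope through
its facets appears in \citet{La}. The Appendix uses exponential tilting and the
saddle-point method \citep{Da}, and the hyperbolic tangent in our limit curve is the
usual outcome of tilting. For Fourier analysis of subset sums of random numbers, see
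\citet{BCP}.

\section{Splines}\label{s:splines}

\subsection{Definitions}

Put $\sigma_i(S):=1$ if $i\in S$ and $\sigma_i(S):=-1$ otherwise, and let
$s(S):=\sum_i\sigma_i(S)$. For a game $G$ let
\[
\eta_i:=\sum_{S\in G}\sigma_i(S),\qquad T:=\sum_i\eta_i,\qquad \beta_i:=\eta_i/T .
\]
Here $\eta_i$ counts the \emph{swings} of player $i$, i.e., the pairs
$(S\setminus\{i\},S)$ with $S$ winning and $S\setminus\{i\}$ losing. Thus $T\ge1$, and
$\beta_i$ is the normalized Penrose--Banzhaf index.

\begin{notation}
The decreasing rearrangement of $w$ is $w^\downarrow$. For a real function $p$ of the
game, $F_p(q):=\E\,p(G(W^\downarrow,q))$, so that $F_{n,k}=F_{\beta_k}$. The finite set
$\Q_j$ consists of the rationals in $[0,1]$ with denominator at most $(j+1)^{(j+1)/2}$.
We write $r:=1-q$. The letters $C,c$ denote positive constants independent of $n$, $k$
and $q$, which may change from line to line.
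\end{notation}

Averages over unordered weights are also of the form $F_p$, since $p$ can be symmetrized.

\begin{definition}
A function $\Lambda(G)=a_0+\sum_{S\in G}a(S)$ with $|a(S)|\le n^2$ is called additive.
A function $p$ is tame on an open interval $I\subset(\half,1)$ if
$p=P(\Lambda_1/T,\dots,\Lambda_l/T)$, where $P$ is a polynomial and the $\Lambda_i$ are
additive, with $|\Lambda_i|\le6n^2T$ on all games $G(w^\downarrow,q)$, $q\in I$.
\end{definition}

In particular, $\beta_k$ is tame on $(\half,1)$.

\subsection{Knots and smoothness}

\begin{theorem}\label{t:spline}
For every $n\ge3$ and every $p$, the function $F_p$ is a spline of degree at most $n-1$
with knots in $\Q_n\cap(\half,1-\frac1n]$. It is of class $C^1$ on $(\half,1)$ and, for
every $m$, of class $C^m$ on $(\half,1)\setminus\Q_{m+1}$.
\end{theorem}

\begin{proof}
In the space $L^0:=\{(w,q)\in\mathbb R^{n+1}:\sum_iw_i=1\}$ consider the \emph{coalition
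walls} $w(S)=q$, for $S\ne\emptyset,V$, and the \emph{auxiliary walls} $w_i=0$ and
$w_i=w_j$. Each has an equation $\langle v,w\rangle=dq$ with $v\in\{0,\pm1\}^n$ and
$d\in\{0,1\}$. A \emph{flat} is a nonempty intersection of walls. It is
\emph{horizontal} if $q$ is constant on it, and we call this constant its height.

A flat $L$ of codimension $j$ in $L^0$ is given by $j+1$ independent equations with
coefficients $0,\pm1$. Apply Cramer's rule and Hadamard's inequality. If $L$ is
horizontal with height in $[0,1]$, the height lies in $\Q_j$. If $L$ is not horizontal,
its slices at fixed $q$ are $L_q=L_0+qb_L$, where $|b_L|$ is bounded in terms of $j$. We
take $b_{L^0}=0$.

Let $L$ be non-horizontal. Let $\Phi$ be a function on $L$ that vanishes for
$w\notin\Delta_n$ and is constant on the cells cut out by the walls not containing $L$.
Away from the heights of horizontal flats of codimension one in $L$,
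\begin{equation}\label{e:facet}
\frac{d}{dq}\int_{L_q}\Phi=\sum_{L'}\gamma(L,L')\int_{L'_q}[\Phi]_{L'}
\end{equation}
in the sense of distributions. Here $L'$ runs over the non-horizontal flats of
codimension one in $L$, and $[\Phi]_{L'}$ is the jump of $\Phi$ across $L'$. The number
$\gamma(L,L')$ is the suitably signed component of $b_{L'}-b_L$ normal to $L'_q$ in
$L_q$. Indeed, after translation by $-qb_L$, the slices of the cells are polytopes whose
facets move with these speeds. The right side of (\ref{e:facet}) is bounded, so the
integral on the left is locally Lipschitz. Each jump is again a function of the same
type on $L'$.

Start from $\Phi=\mathbf 1_{\Delta_n}(w)\,p(G(w^\downarrow,q))$ and iterate. For
$q\notin\Q_{m+1}$ we get
\begin{equation}\label{e:flag}
F_p^{(m)}(q)=\frac1{\operatorname{vol}\Delta_n}\sum_{L^0\supset\dots\supset L^m}\
\prod_{j=1}^m\gamma(L^{j-1},L^j)\int_{L^m_q}[\cdots[\Phi]_{L^1}\cdots]_{L^m}.
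\end{equation}
The sum runs over flags of non-horizontal flats with $\operatorname{codim}L^j=j$, and
every term is continuous outside $\Q_{m+1}$. For $m=n-1$ the slices are points, so the
terms are locally constant outside $\Q_n$.

For the $C^1$ claim we must exclude horizontal flats of codimension at most two with
height in $(\half,1)$. Such a flat gives $\mathbf 1=av+a'v'$ and $1=(ad+a'd')q$ for two
walls, which cannot both be auxiliary. If both are coalition walls, a coordinate outside
each coalition shows that $a=a'=1$, so $q=\half$. If only the second is auxiliary, a
coordinate outside the support of $v'$ shows that $a=1$, so $q=1$.

Finally, let $r<1/n$. Let $J\le n-1$ be the number of players of weight at most $r$, and
write their weights as $rv$ with $v\in[0,1]^J$. A coalition wins if and only if its
complement $A$ consists of such players and $v(A)\le1$. So $p$ has a value $p_J(v)$
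independent of $r$. Integrating out the other weights, and writing $|v|=\sum_iv_i$, we
obtain
\begin{equation}\label{e:poly}
F_p(1-r)=\sum_{J=0}^{n-1}\binom nJ\frac{(n-1)!}{(n-J-1)!}
\int_{[0,1]^J}p_J(v)\,r^J\bigl(1-r(|v|+n-J)\bigr)^{n-J-1}dv .
\end{equation}
This is a polynomial in $r$.
\end{proof}

\begin{remark}
The class $C^1$ cannot be replaced by $C^2$. For $n=3$ the unanimity game has probability
$\max(3q-2,0)^2$.
\end{remark}

\subsection{Size of the derivatives}

The sum (\ref{e:flag}) has exponentially many terms. The next theorem rests on the fact
that wherever walls are crowded there are many swings, so that each jump is small.

\begin{theorem}\label{t:bound}
If $p$ is tame on $I$ and $m\ge1$, then
\[
|F_p^{(m)}(q)|\le C\Bigl(\frac n{1-q}\Bigr)^{C}\qquad\text{for }q\in I\setminus\Q_{m+1},
\]
where $C$ depends only on $m$ and on the polynomial $P$.
\end{theorem}

\begin{proof}
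Write $T_y:=T(G(y,q))$. For every $y\in\Delta_n$,
\begin{equation}\label{e:crowd}
\#\{S:|y(S)-q|<r/n\}\le2T_y .
\end{equation}
Indeed, if such an $S$ wins, it loses without its heaviest member, whose weight is at
least $q/n>r/n$. If it loses, it wins with the heaviest outsider, whose weight exceeds
$r/n$. In both cases $S$ belongs to a swing.

Fix a flag. The \emph{level} of a wall containing $L^m$ is the least $j$ for which it
contains $L^j$. Choose a wall $\langle v_j,w\rangle=d_jq$ of each level $j$, auxiliary
whenever possible. The chosen walls determine the flag. Let $l$ be the number of
coalition walls among them. The vectors $v$ of all walls containing $L^m$ lie in the span
of $\mathbf 1,v_1,\dots,v_m$, so there are at most $3^{m+1}$ such walls.

At a point $(y,q)$ of a cell of $L^m$, with $y\in\Delta_n$, the iterated jump in
(\ref{e:flag}) is an alternating sum of the values of $\Phi$ in $2^m$ adjacent cells of
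$L^0$, indexed by $\epsilon\in\{0,1\}^m$. The side of a wall of level $j$ on which such a
cell lies depends only on $\epsilon_j$. Fix the $\epsilon_j$ at the levels that contain
an auxiliary wall. This fixes the ranking of the players and decides whether the cell
lies over $\Delta_n$. If it does, then $T$ and the $\Lambda_i$ are affine functions of
the remaining $l$ variables, with coefficients $O(n^2)$, and $|T-T_y|\le C_1n$.

If $T_y\ge2C_1n$, these affine functions satisfy $T\ge T_y/2$ and
$|\Lambda_i|\le6n^2T$ on all of $[0,1]^l$. Up to sign, the alternating sum is the
integral over this cube of the mixed derivative of $P(\Lambda_1/T,\dots)$. Hence
\begin{equation}\label{e:jump}
\bigl|[\cdots[\Phi]_{L^1}\cdots]_{L^m}(y,q)\bigr|\le Cn^C\,T_y^{-l}.
\end{equation}
If $T_y<2C_1n$, then (\ref{e:jump}) follows from $|p|\le Cn^C$.

We now thicken the slice. Put $\ell_j(w):=\langle v_j-d_jq\mathbf 1,w\rangle$. The flat
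$L^m$ is not horizontal, so the matrix with rows $\mathbf 1,v_1,\dots,v_m$ has a nonzero
integer minor of order $m+1$. Subtract multiples of the first row and expand along it.
This gives unit coordinate vectors $e_{i_1},\dots,e_{i_m}$ with
$|\det(\ell_j(e_{i_b}))|\ge1/(m+1)$. For $\zeta:=r/(4mn)$ consider the map
\[
(L^m_q\cap\Delta_n)\times[0,\zeta]^m\ni(y,t)\longmapsto
x=(1-|t|)y+\sum_bt_be_{i_b}\in\Delta_n .
\]
It is injective, because the numbers $\ell_j(x)$ determine $t$. Each $\ell_j$ has norm at
most $\sqrt n$, so the Jacobian is at least $(1-|t|)^nn^{-m/2}/(m+1)\ge cn^{-m/2}$.

Let $\mathcal N(x):=\{S:|x(S)-q|\le r/(4n)\}$. We have $|x(S)-y(S)|\le r/(4n)$ for all
$S$. So the $l$ chosen coalitions belong to $\mathcal N(x)$, and
$|\mathcal N(x)|\le2T_y$ by (\ref{e:crowd}). Therefore
\[
\int_{L^m_q\cap\Delta_n}T_y^{-l}\,dy\le Cn^{m/2}\zeta^{-m}
\int_{\Delta_n}\frac{\mathbf 1\{\text{the chosen coalitions lie in }\mathcal N(x)\}}
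{\max(1,|\mathcal N(x)|)^{l}}\,dx .
\]
There are at most $n^2$ auxiliary walls, so the sum of the last integrand over all
choices of $m$ walls is at most $(n^2+1)^m$. Together with (\ref{e:flag}) and
(\ref{e:jump}), this proves the theorem.
\end{proof}

\section{Voting Power of the $k$-th Largest Player}\label{s:power}

\subsection{The slope at simple majority and the case $n=4$}

For $S\ne\emptyset,V$ let $\nu_S$ be the law of $W$ given $W(S)=\half$, multiplied by the
density of $W(S)$ at $\half$. Then $\nu_S=\nu_{V\setminus S}$, and its mass is
$(n-1)2^{2-n}\binom{n-2}{|S|-1}\le n$. For $\nu_S$-almost all $w$ the weights are
distinct, and only $S$ and $V\setminus S$ have weight $\half$. Put
$G^0:=\{S':w(S')>\half\}$, and label the players by rank.

\begin{proposition}
For every $p$,
\begin{equation}\label{e:slopep}
F_p'(\half+)=\sum_S\int\bigl(p(G^0)-p(G^0\cup\{S\})\bigr)\,d\nu_S .
\end{equation}
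In particular, with $\sigma_k,s$ evaluated at $S$ and $\beta_k,T$ at $G^0$,
\begin{equation}\label{e:slope}
F_{n,k}'(\half+)=\sum_S\int\frac{\sigma_ks-\beta_ks^2}{T^2-s^2}\,d\nu_S .
\end{equation}
\end{proposition}

\begin{proof}
Take $m=1$ in (\ref{e:flag}). Auxiliary walls do not move. The wall of $S$ contributes
the density of $W(S)$ at $q$ times $\E[p(G\setminus\{S\})-p(G)\mid W(S)=q]$. Under this
condition $W=(qU,(1-q)U')$, with $U,U'$ independent and uniform on simplices. Letting
$q\downarrow\half$, we get (\ref{e:slopep}) by dominated convergence. For $p=\beta_k$ the
integrand is $(\beta_ks-\sigma_k)/(T+s)$. Averaging it over $S$ and $V\setminus S$ gives
(\ref{e:slope}).
\end{proof}

\begin{proposition}
For $n=4$ and $k=3,4$, the function $F_{n,k}$ does not have exactly $k-1$ local extrema
in $(\half,1)$.
\end{proposition}

\begin{proof}
In (\ref{e:slope}), two-element coalitions have $s=0$. In all other terms the largest
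player has weight $\half$ and $\eta=(7,1,1,1)$, so the integrand equals $1/60$ for
$k\ge2$. Thus $F_{4,3}$ and $F_{4,4}$ increase near $\half$. By (\ref{e:poly}),
$F_{4,3}(1-r)=\frac14+r+O(r^2)$ and $F_{4,4}(1-r)=\frac14-3r+O(r^2)$. Hence the number of
extrema, if finite, is odd for $k=3$ and even for $k=4$.
\end{proof}

\subsection{Derivatives for large values of $n$}

Let $X,X_1,\dots,X_n$ be independent exponential variables of mean $1$. Define
$\theta=\theta(q)\ge0$ and $g_x$ by
\[
q=\half+\half\,\E\bigl(X\tanh\theta X\bigr),\qquad
g_x(q):=\frac{\tanh\theta x}{\E\tanh\theta X},\qquad g_x(\half):=x .
\]
The map $\theta:[\half,1)\to[0,\infty)$ is a smooth increasing diffeomorphism with
$\theta'(\half)=1$. The function $g_x(q)$ is smooth in $(x,q)$, and
$|g_x^{(m)}|\le C(1+x)^{m+1}$ on each interval $[\half,1-\delta]$. The next two results
are proved in the Appendix.

\begin{theorem}\label{t:limit}
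For fixed $m\ge0$ and $\delta\in(0,\half)$, uniformly in $1\le k\le n$ and
$q\in(\half,1-\delta]\setminus\Q_{m+1}$,
\[
nF^{(m)}_{n,k}(q)=\E\,g^{(m)}_{X_k^\downarrow}(q)+O(n^{-1/4}).
\]
\end{theorem}

Since $g_x'(\half)=0$, this does not give the sign of the initial slope. Nor does it
cover quotas close to $1$.

\begin{proposition}\label{p:ends}
(a) Let $x_{n,k}:=\E X_k^\downarrow=\sum_{j=k}^n1/j$. As $n\to\infty$, uniformly in $k$,
\[
F'_{n,k}(\half+)=2^{2-n}\sqrt{\pi/n}\,\bigl(1-x_{n,k}+o(1+x_{n,k})\bigr).
\]
(b) For every $\varepsilon\in(0,1)$ there are $\delta,K,K'>0$ such that the following
holds for $n>K$ and $k\le(1-\varepsilon)n$. The derivative $F'_{n,k}(q)$ is negative
whenever $K/n^2\le1-q\le\delta$, and it has at most $K'$ zeros in $[1-K/n^2,1)$.
\end{proposition}

We also need the shape of the limit curves.

\begin{lemma}\label{l:shape}
We have $g_x'(\half)=0$, $g_x''(\half)=\frac23x(6-x^2)$ and
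$g^{(4)}_{\sqrt6}(\half)<0$. If $0<x<\sqrt6$, then $g_x$ has exactly one critical point
$q_x$ in $(\half,1)$, and $g_x''(q_x)<0$. If $y\ge x\ge\sqrt6$, then $g_y'\le g_x'<0$ on
$(\half,1)$.
\end{lemma}

\begin{proof}
From $\E\tanh\theta X=\theta-2\theta^3+16\theta^5+O(\theta^7)$ we get
\[
g_x=x\bigl(1+\tfrac13(6-x^2)\theta^2+O(\theta^4)\bigr),\qquad
g_{\sqrt6}=\sqrt6\bigl(1-\tfrac{56}5\theta^4+O(\theta^6)\bigr).
\]
This gives the first sentence.

Put $h(t):=2t/\sinh2t$, which decreases strictly for $t>0$, and $b(t):=t^2/\cosh^2t$. We
claim that $b$ is a strictly concave function of $h$. Differentiation gives
\[
\frac{b'(t)}{h'(t)}=\frac{2(t\tanh t-1)}{d(t)},\qquad
d(t):=2-\frac{\sinh2t-2t}{t(\cosh2t-1)}=1+\coth t\,\Bigl(\coth t-\frac1t\Bigr).
\]
The function $d$ is positive. It increases, because the fraction in its first form is a
ratio of power series whose positive coefficients have the decreasing ratios $2/(2j+1)$.
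On the other hand, $d(t)/t=1/t+\coth t\sum_{j\ge1}2/(t^2+\pi^2j^2)$ decreases. The first
fact shows that $b'/h'$ increases strictly where $t\tanh t\le1$. The second shows the
same where $t\tanh t\ge1$, since $\tanh t-1/t$ increases. The claim follows.

Let $\mathcal D:=\theta\,d/d\theta$ and
$\langle f\rangle:=\E(f(\theta X)\tanh\theta X)/\E\tanh\theta X$. We have
$\mathcal D\tanh\theta x=h(\theta x)\tanh\theta x$ and
$\mathcal D^2\tanh\theta x=(h-2b)(\theta x)\tanh\theta x$. Hence
\begin{equation}\label{e:Dg}
\mathcal Dg_x=g_x\bigl(h(\theta x)-\langle h\rangle\bigr).
\end{equation}
At a critical point $h(\theta x)=\langle h\rangle$, and
$\mathcal D^2g_x=2g_x(\langle b\rangle-b(\theta x))<0$ by Jensen's inequality.

So every critical point in $(\half,1)$ is a nondegenerate maximum. There is thus at most
one, and there is none for $x\ge\sqrt6$, when $g_x$ starts by decreasing. For large
$\theta$ we have $1-\E\tanh\theta X\ge c/\theta$, so $g_x\to1$ from above. Hence for
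$x<\sqrt6$, when $g_x$ starts by increasing, a critical point exists. The comparison of
$g_y'$ with $g_x'$ follows from (\ref{e:Dg}), as $g_y\ge g_x$ and
$h(\theta y)\le h(\theta x)$.
\end{proof}

\subsection{The number of local extrema}

\begin{theorem}\label{t:main}
For every $\varepsilon\in(0,1)$ there are $K,K'$ and $n_0$ with the following property.
If $n\ge n_0$ and $k\le(1-\varepsilon)n$, then $F_{n,k}$ has at most two local extrema in
$I_n:=(\half,1-K/n^2)$, and at most $K'+2$ in $(\half,1)$. Moreover:
\begin{enumerate}
\item[(i)] if $k/n\le e^{-\sqrt6}-\varepsilon$, it is strictly decreasing on $I_n$;
\item[(ii)] if $e^{-\sqrt6}+\varepsilon\le k/n\le e^{-1}-\varepsilon$, it has exactly two
local extrema in $I_n$, a minimum followed by a maximum;
\item[(iii)] if $e^{-1}+\varepsilon\le k/n\le1-\varepsilon$, it has exactly one local
extremum in $I_n$, a maximum.
\end{enumerate}
With $x=\ln(n/k)$, the maximum in (ii) and (iii) is at $q_x+o(1)$ as $n\to\infty$, and
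the minimum in (ii) is at
\[
\frac12+(1+o(1))\,\frac{6(x-1)}{x(6-x^2)}\,\frac{\sqrt{\pi n}}{2^n}.
\]
\end{theorem}

\begin{proof}
Take $\delta,K,K'$ from Proposition~\ref{p:ends}(b). It remains to study $F:=F_{n,k}$ on
$(\half,1-\delta]$, and we may decrease $\delta$ without changing $K$. By passing to
subsequences, it suffices to treat the case $\ln(n/k)\to x\in(0,\infty]$. Then
$x_{n,k}\to x$, and $X_k^\downarrow\to x$ in probability. By Theorem~\ref{t:spline}, $F'$
is continuous and piecewise polynomial, so it is the integral of $F''$.

Suppose that $x>\sqrt6$, and fix $x_1\in(\sqrt6,x)$. Integrating the estimate of
Theorem~\ref{t:limit} for $m=2$, we get
\[
nF'(q)=nF'(\half+)+\E\,g'_{X_k^\downarrow}(q)+O\bigl(n^{-1/4}(q-\half)\bigr).
\]
The first term is negative by Proposition~\ref{p:ends}(a). By Lemma~\ref{l:shape},
$g_y'(q)\le-c(q-\half)$ for $y\ge x_1$, and $|g'_y(q)|\le C(q-\half)$ for $y<x_1$. Since
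$\Pr(X_k^\downarrow<x_1)\to0$, we have $F'<0$ for large $n$.

If $x\le\sqrt6$, all moments of $X_k^\downarrow$ stay bounded. So
$nF^{(m)}\to g_x^{(m)}$ uniformly outside $\Q_{m+1}$, for every $m$.

Let $x<\sqrt6$, and arrange that $q_x<1-\delta$. Fix a small $\delta'>0$. For large $n$,
Lemma~\ref{l:shape} shows that $F'$ increases strictly on $(\half,\half+\delta']$ and is
positive on $[\half+\delta',q_x-\delta']$. It decreases strictly on
$[q_x-\delta',q_x+\delta']$ and is negative on $[q_x+\delta',1-\delta]$. Thus $F$ has one
maximum, near $q_x$. It has one minimum if $F'(\half+)<0$, and none otherwise. By
Proposition~\ref{p:ends}(a), the former holds for $x>1$ and the latter for $x<1$. For
$x>1$ the minimum is at distance $-(1+o(1))\,nF'(\half+)/g_x''(\half)$ from $\half$, which
is the stated value.

Finally, let $x=\sqrt6$. Choose $\delta'$ so that $(\half,\half+\delta']$ avoids $\Q_5$
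and $g_x^{(4)}<0$ on its closure. For large $n$ we have $F^{(4)}<0$ there, so $F'$ has at
most three zeros there by Rolle's theorem. Also $F'(\half+)<0$, and $F'<0$ on
$[\half+\delta',1-\delta]$. Hence $F'$ changes sign at most twice.
\end{proof}

\section{Concluding remarks}

In a large body, consider a player who is not among the smallest $\varepsilon n$ and
whose relative rank stays away from $e^{-\sqrt6}$. Apart from effects very close to the
ends of the quota range, such a player either loses average power whenever the quota
rises, or has a single preferred quota. The two groups are separated at the rank
$e^{-\sqrt6}n$, that is, at $\sqrt6$ times the mean weight.

Two questions remain open. In the interval $[1-K/n^2,1)$ we bound the number of extrema
but do not determine it. We expect that there are none for $k\le(1-\varepsilon)n$ and
large $n$. Also, Theorem~\ref{t:main} does not cover ranks with $k/n\to1$, although
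Theorems~\ref{t:spline}, \ref{t:bound} and~\ref{t:limit} hold for all $k$.

\section*{Appendix. Proofs of Theorem \ref{t:limit} and Proposition \ref{p:ends}}

We approximate $F_{n,k}$ by a smooth function with a very small error, and then use
Theorem~\ref{t:bound} to differentiate the approximation.

\subsection*{A.1. Preliminaries}

Fix $m$. Put $M:=nu$ and $\tau:=M^{-2/5}$, where $u$ and an interval $I$ are as in one of
two settings:
\begin{enumerate}
\item[(A)] $u=1$, $n\to\infty$, and $I=[0,\lambda_1]$ with $\lambda_1$ fixed;
\item[(B)] $u\to0$, $M\to\infty$, $k\le(1-\varepsilon)n$, and $I=[\half,2]$.
\end{enumerate}
A quantity is \emph{negligible} if it is $O(M^{-a})$ for every $a$, uniformly in the
other variables. Comparison with the $m$-th finite difference gives the Landau-type
inequality
\begin{equation}\label{e:interp}
\sup|f^{(m)}|\le2^mh^{-m}\sup|f|+mh\sup|f^{(m+1)}|
\end{equation}
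for $f\in C^{m+1}$ on an interval longer than $2mh$. So if $f$ is negligible on a fixed
interval and $|f^{(m+1)}|\le M^C$, then $f^{(m)}$ is negligible.

Let $y_i:=X_i^\downarrow/u$ and $\bar X:=n^{-1}\sum_iX_i$. We may take
$W^\downarrow=y/\sum_iy_i$. Let $\Omega$ be the event on which the following hold.
\begin{enumerate}
\item[(1)] $|\bar X-1|\le M^{-1/3}$. In setting (A), $y_1\le\ln^2n$. In setting (B),
$y_k\ge\varepsilon/(2u)$.
\item[(2)] For all $\lambda\in I$,
$|M^{-1}\sum_if(\lambda,y_i)-\int_0^\infty f(\lambda,y)e^{-uy}dy|\le M^{-1/3}$. Here, for
$0\le j\le m+3$, the function $f$ is $y^je^{-\lambda y}$, or the $j$-th
$\lambda$-derivative of $\ln(1+e^{-\lambda y})$, of $(1+e^{\lambda y})^{-1}$ or, in
setting (A), of $\lambda^{-1}\tanh(\lambda y/2)$.
\item[(3)] $\sum_{y_i\le1}(1-\cos ty_i)\ge cM^{1/5}$ for $\tau\le|t|\le\exp(M^{1/10})$.
\end{enumerate}

The probability of $\Omega^c$ is negligible. For (1) this follows from the Chernoff and
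union bounds. For (2) we use the inequality of \citet{Ro}: independent centred variables
satisfy
$\E(\sum\xi_i)^{2l}\le C_l\bigl((\sum\E\xi_i^2)^l+\sum\E\xi_i^{2l}\bigr)$. Since
$n\E|f(\lambda,X/u)|^j\le C_jM$, the difference in (2) has $2l$-th moment $O(M^{-l})$. The
same holds for its $\lambda$-derivative, and hence for its supremum over $I$. Markov's
inequality now applies.

The sum in (3) is a sum of independent terms in $[0,2]$, with mean at least
$e^{-1}M(1-t^{-1}\sin t)\ge cM^{1/5}$. By the Chernoff bound, it is below half its mean
with probability at most $\exp(-cM^{1/5})$. Under (2) it is $CM$-Lipschitz in $t$, so a
union bound over a grid of mesh $1/M$ suffices.

For $B\subset V$ put $Z_B(z):=\prod_{i\notin B}(1+e^{-zy_i})$, and let $Z:=Z_\emptyset$.
Below, $z=\lambda+it$.

\begin{lemma}\label{l:inv}
Let $|B|\le2$, $\lambda\in I$ and $R\in\mathbb R$. Let $\varphi(v):=f(v)e^{-\lambda v}$ be
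integrable, with finite total variation $\operatorname{TV}\varphi$, and put
$f^*(z):=\int f(v)e^{-zv}dv$. On $\Omega$,
\[
\sum_{A\subset V\setminus B}f(R-y(A))=\frac1{2\pi}\int_{-\tau}^{\tau}e^{zR}Z_B(z)f^*(z)\,dt
+\xi\,e^{\lambda R}Z(\lambda)\bigl(\|\varphi\|_1+\operatorname{TV}\varphi\bigr),
\]
where $\xi$ is negligible.
\end{lemma}

\begin{proof}
Keep $y$ fixed. Include each $i\notin B$ in a random set $A$ independently, with
probability $\pi_i=(1+e^{\lambda y_i})^{-1}$, and let $Y:=y(A)$. The left side equals
$e^{\lambda R}Z_B(\lambda)\,\E\varphi(R-Y)$. Moreover $\E e^{-itY}=Z_B(z)/Z_B(\lambda)$ and
\[
|\E e^{-itY}|^2=\prod_{i\notin B}\bigl(1-2\pi_i(1-\pi_i)(1-\cos ty_i)\bigr).
\]
For $y_i\le1$ we have $\pi_i(1-\pi_i)\ge c$. So this product is at most $\exp(-cM^{1/5})$
in the range of condition (3).

Let $N$ be an independent standard normal variable and $\varrho:=\exp(-M^{1/10}/2)$. Then
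$\int_{|t|>\tau}|\E e^{-itY}|e^{-\varrho^2t^2/2}dt$ is negligible. By Fourier inversion,
$Y+\varrho N$ has density at most $1$ for large $M$. So $Y$ falls in any closed interval
of length $\varrho$ with probability $O(\varrho)$. It follows that replacing $Y$ by
$Y+\varrho N$ changes $\E\varphi(R-Y)$ by $O(\varrho\operatorname{TV}\varphi)$.

Now apply Fourier inversion to $\E\varphi(R-Y-\varrho N)$, using
$|f^*(z)|\le\|\varphi\|_1$. The range $|t|>\tau$ contributes negligibly, and
$1-e^{-\varrho^2t^2/2}$ is negligible for $|t|\le\tau$.
\end{proof}

Let $\mathcal R:=I+i[-\tau,\tau]$. On $\Omega$ we have
$\operatorname{Re}(1+e^{-zy_i})\ge\half$ for $z\in\mathcal R$ and large $M$, because either
$\tau y_i\le1$ or $e^{-\lambda y_i}\le\half$. Thus
$\kappa(z):=M^{-1}\sum_i\ln(1+e^{-zy_i})$ is holomorphic near $\mathcal R$, and the $j$-th
derivative of $(1+e^{zy_i})^{-1}$ is $O(y_i^je^{-\lambda y_i})$ there. By condition (2),
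$|\kappa^{(j)}|\le C$ on $\mathcal R$ for $1\le j\le m+3$, and $\kappa''\ge c$ on $I$. For
a function $a$ holomorphic near $\mathcal R$, define
\[
\mathcal I[a](\lambda):=\sqrt{\frac{M\kappa''(\lambda)}{2\pi}}
\int_{-\tau}^{\tau}\frac{e^{zR}Z(z)}{e^{\lambda R}Z(\lambda)}\,a(z)\,dt,
\qquad R=-M\kappa'(\lambda).
\]

\begin{lemma}\label{l:saddle}
On $\Omega$, $\|\mathcal I[a]-a\|_{C^m(I)}\le C\tau\|a\|$, where
$\|a\|:=\max_{j\le m+1}\sup_{\mathcal R}|a^{(j)}|$.
\end{lemma}

\begin{proof}
Substitute $t=v/\sqrt M$. By Taylor's formula, the fraction in the integrand equals
\[
\exp\Bigl(-v^2\int_0^1(1-b)\kappa''(\lambda+ibt)\,db\Bigr)
=\exp\bigl(-v^2(\kappa''(\lambda)/2+O(\tau))\bigr).
\]
Also $a(z)=a(\lambda)+O(\tau\|a\|)$. Both error terms keep their bounds after up to $m$
differentiations in $\lambda$. So the integrand differs from
$a(\lambda)e^{-v^2\kappa''(\lambda)/2}$, in $C^m(I)$, by at most
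$C\tau\|a\|(1+v^2)^{m+1}e^{-cv^2}$. Integrate over $|v|\le M^{1/10}$; the remaining
Gaussian tail is negligible.
\end{proof}

Note that $V\setminus A$ wins if and only if $y(A)\le R$, where $R=r\sum_iy_i$. Hence
$\eta_i$ is the sum in Lemma~\ref{l:inv} with $B=\{i\}$ and $f=\mathbf 1_{[0,y_i)}$. For
this choice,
\begin{equation}\label{e:ai}
Z_B(z)f^*(z)=Z(z)a_i(z),\qquad a_i(z):=z^{-1}\tanh(zy_i/2).
\end{equation}

\subsection*{A.2. Proof of Theorem \ref{t:limit}}

Use setting (A) with $\lambda_1>2\theta(1-\delta)$, and work on $\Omega$. The value
$R=-n\kappa'(\lambda)$ corresponds to the quota $q=1+\kappa'(\lambda)/\bar X$. This
function of $\lambda$ equals $\half$ at $0$. In $C^{m+1}(I)$ it is within $O(n^{-1/3})$ of
$\half+\half\E(X\tanh(\lambda X/2))$, whose derivative is bounded below. So it has an
inverse $\lambda(q)$ on $[\half,1-\delta]$, which is within $O(n^{-1/3})$ of $2\theta(q)$
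in $C^m$.

From $a_i(z)=\frac12y_i\int_0^1\cosh^{-2}(bzy_i/2)\,db$ we get $\|a_i\|\le C\ln^Cn$. By
condition (2), $\bar a:=n^{-1}\sum_ia_i$ is within $O(n^{-1/3})$, in $C^m(I)$, of
$\lambda^{-1}\E\tanh(\lambda X/2)\ge c$. By Lemmas~\ref{l:inv} and~\ref{l:saddle},
$n\beta_k$ differs negligibly from the smooth function
\[
b_k(q):=\frac{\mathcal I[a_k](\lambda(q))}{\mathcal I[\bar a](\lambda(q))},
\qquad\text{and}\qquad\|b_k-g_{y_k}\|_{C^m}\le Cn^{-1/3}\ln^Cn .
\]
Put $\tilde F:=\E(\mathbf 1_\Omega b_k)$. Since $\Pr(\Omega^c)$ is negligible, so is
$nF_{n,k}-\tilde F$, and $\|\tilde F-\E g_{X_k^\downarrow}\|_{C^m}=O(n^{-1/4})$.

Carry out this construction with $m+1$ in place of $m$. By Theorem~\ref{t:bound}, the
derivative of order $m+1$ of $nF_{n,k}-\tilde F$ is $O(n^C)$ on each component of
$(\half,1-\delta)\setminus\Q_{m+2}$. These finitely many intervals do not depend on $n$.
By (\ref{e:interp}), the derivative of order $m$ is negligible on them. Continuity extends
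the estimate to all points outside $\Q_{m+1}$. \qed

\subsection*{A.3. Proof of Proposition \ref{p:ends}(a)}

We find a tame function whose initial slope is close to $2^n$ times (\ref{e:slope}). Let
\[
D_i(G):=2^{n-1}-\sum_{S\in G}\sigma_is,\qquad D:=\sum_iD_i,\qquad
p:=\frac{2^n(D_k-\beta_kD)}{T^2}.
\]
The product $\sigma_is$ is invariant under complementation, and its sum over all
coalitions is $2^n$. So $D_i$ is the sum of $\sigma_is$ over the pairs
$\{S,V\setminus S\}$ of losing coalitions.

For $q<\half+\frac1{4n}$ there are at most $2T$ such pairs, by (\ref{e:crowd}). Thus
$|D_i|\le2nT$. By the edge-isoperimetric inequality \citep{Ha}, a set of at most $2^{n-1}$
vertices of the cube has at least as many boundary edges as vertices. So $|G|\le T$, and
$2^{n-1}\le|G|+2T\le3T$. Hence $p$ is tame on $(\half,\half+\frac1{4n})$.

We have $F_p(\half+)=0$. In (\ref{e:slopep}), $p(G^0\cup\{S\})=0$ and
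$p(G^0)=2^n(\sigma_ks-\beta_ks^2)/T^2$. Comparing with (\ref{e:slope}) and using
$T\ge2^n/6$, we get $F_p'(\half+)=2^nF'_{n,k}(\half+)+O(n^54^{-n})$. For large $n$ the
interval $(\half,\half+\frac1{4n})$ avoids $\Q_3$, and $|F_p''|\le n^{C_0}$ on it by
Theorem~\ref{t:bound}. With $h:=n^{-C_0-2}$ we obtain
\begin{equation}\label{e:quot}
2^nF'_{n,k}(\half+)=h^{-1}F_p(\half+h)+O(n^{-2}).
\end{equation}

We evaluate $p$ at $q=\half+h$ on $\Omega$, in setting (A) with $\lambda=0$. Put
$\ell:=h\sum_iy_i$, $f:=\mathbf 1_{(0,\ell)}$ and $\chi(t):=\prod_i\cos(ty_i/2)$. Almost
surely
\[
D_i=\sum_j\sum_{A\subset V}\sigma_i(A)\sigma_j(A)\,f\bigl(y(V)/2-y(A)\bigr).
\]
Split the inner sum according to $A\cap\{i,j\}$ and apply Lemma~\ref{l:inv} with
$B=\{i,j\}$. For $\eta_i$ use (\ref{e:ai}). Up to negligible errors,
\begin{align*}
2^{-n}D_i&=\frac1{2\pi}\int_{-\tau}^\tau\chi(t)
\Bigl(1-\tan\frac{ty_i}2\sum_{j\ne i}\tan\frac{ty_j}2\Bigr)f^*(it)\,dt,\\
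2^{-n}\eta_i&=\frac1{2\pi}\int_{-\tau}^\tau\chi(t)\,e^{-it\ell}\,\frac{\tan(ty_i/2)}t\,dt .
\end{align*}
Here $f^*(it)=\ell(1+o(1))$, $e^{-it\ell}=1+o(1)$ and $\tan(ty_j/2)=(1+o(1))ty_j/2$,
uniformly. Since $\sum_iy_i^2=(2+o(1))n$, we also have $\chi(v/\sqrt n)\to e^{-v^2/4}$
locally uniformly, and $0\le\chi(v/\sqrt n)\le e^{-v^2/8}$ on the range of integration.
Therefore, uniformly in $i$ and on $\Omega$,
\[
2^{-n}D_i=\frac{\ell}{\sqrt{\pi n}}\Bigl(1-\frac{y_i}2+o(1+y_i)\Bigr),\qquad
2^{-n}\eta_i=\frac{y_i+o(1+y_i)}{2\sqrt{\pi n}} .
\]
Summation over $i$ gives $2^{-n}D\sim n\ell/(2\sqrt{\pi n})$ and
$(2^{-n}T)^2\sim n/(4\pi)$. As $\ell\sim hn$, we find
\[
p=4h\sqrt{\pi/n}\,\bigl(1-y_k+o(1+y_k)\bigr).
\]
Off $\Omega$ we have $|p|\le Cn^C$. Taking expectations and using (\ref{e:quot})
completes the proof. \qed

\subsection*{A.4. Proof of Proposition \ref{p:ends}(b)}

Let $J:=\#\{i:W_i\le r\}$ and $\omega:=|G|$. Each of the other $n-J$ players belongs to
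every winning coalition and has $\eta_i=\omega$, while $\eta_i\le\omega$ for all $i$. If
$J\le\varepsilon n/2$, it follows that $1/n\le\beta_k\le1/(n-J)$. Otherwise we use
$|n\beta_k-1|\le n$. In both cases
\begin{equation}\label{e:J}
|n\beta_k-1|\le CJ^2/n,
\end{equation}
with $C$ depending on $\varepsilon$. The joint density of $l<n$ coordinates of $W$ is at
most $n^l$, so the $l$-th factorial moment of $J$ is at most $(n^2r)^l$.

Suppose that no $\delta$ and $K$ make $F'_{n,k}$ negative as claimed. Then there is a
sequence of triples $(n,k,u)$ as in setting (B) with $F'_{n,k}(1-u^2)\ge0$. Take $m=2$ and
put
\[
H(\rho):=\frac{nF_{n,k}(1-u^2\rho)-1}u,\qquad\rho\in[\half,2].
\]
Then $H'(1)\le0$. We show that $H'(1)$ has a positive limit.

The quota $1-u^2\rho$ corresponds to $R=M\rho\bar X$. Let $\omega_i$ count the sets
$A\ni i$ with $y(A)\le R$. Then $\eta_i=\omega-2\omega_i$, so
\begin{equation}\label{e:edge}
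\frac{n\beta_k-1}u=
2\,\frac{M^{-1}\sum_i\omega_i-u^{-1}\omega_k}{\omega-2uM^{-1}\sum_i\omega_i}.
\end{equation}
Apply Lemma~\ref{l:inv} to $\omega$ with $B=\emptyset$ and $f=\mathbf 1_{[0,\infty)}$, and
to $\omega_i$ with $B=\{i\}$ and $f=\mathbf 1_{[y_i,\infty)}$. Then $Z_Bf^*/Z$ equals
$1/z$ and $c_i(z):=z^{-1}(1+e^{zy_i})^{-1}$, respectively. The error for $\omega_i$
carries a factor $O(e^{-\lambda y_i})$.

On $\Omega$ we have $\sum_ie^{-\lambda y_i}\le CM$ and $\|M^{-1}\sum_ic_i\|\le C$. Both
$u^{-1}e^{-\lambda y_k}$ and $u^{-1}\|c_k\|$ tend to $0$, since $y_k\ge\varepsilon/(2u)$.
By Lemma~\ref{l:saddle} and condition (2), the value of (\ref{e:edge}) at
$R=-M\kappa'(\lambda)$ therefore differs negligibly from a smooth function that converges
in $C^2(I)$ to
\[
2\int_0^\infty\frac{dy}{1+e^{\lambda y}}=\frac{2\ln2}\lambda .
\]
Likewise, $\rho=-\kappa'(\lambda)/\bar X$ converges in $C^3(I)$ to
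$\int_0^\infty y(1+e^{\lambda y})^{-1}dy=\pi^2/(12\lambda^2)$, whose range on $I$ contains
$[\half,2]$ in its interior. Both convergences are uniform on $\Omega$. The contribution
of $\Omega^c$ to $H$ is negligible, by (\ref{e:J}), the moment bound for $J$ and the
Cauchy--Schwarz inequality. Thus $H$ differs negligibly from a smooth function $\tilde H$
that converges in $C^2[\half,2]$ to $c_0\sqrt\rho$, where $c_0=4\sqrt3\ln2/\pi$.

Next we check that $|H''|\le M^C$. If $M\ge n^{1/4}$, this follows from
Theorem~\ref{t:bound}, since the quotas in question eventually avoid $\Q_3$. If
$M<n^{1/4}$, then eventually $nr\le\half$, and we use (\ref{e:poly}) with $p=n\beta_k-1$.
Its kernel $U=r^J(1-r(|v|+n-J))^{n-J-1}$ satisfies
$r^2|\partial_r^2U|\le C(J+n^2r)^2U$. By (\ref{e:J}),
\[
|H''|\le CM^{-1}\,\E\bigl(J^2(J+M^2)^2\bigr)\le M^C .
\]
Now (\ref{e:interp}), applied to the first derivative of $H-\tilde H$, gives
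$H'(1)\to c_0/2>0$. This contradiction yields $\delta$ and $K$.

It remains to count the zeros. By (\ref{e:poly}), the function
$n(nF_{n,k}(1-t/n^2)-1)$ agrees for $0<t<n$ with a polynomial $P(t)$. The term $J=0$
vanishes, and $\beta_k=1/(n-1)$ when $J=1$, so $P'(0)=1$. By (\ref{e:poly}) and
(\ref{e:J}), for all complex $t$,
\[
|P(t)|\le Ce^{|t|}\sum_{J\ge1}\frac{J^2|t|^J}{J!}.
\]
By Cauchy's estimate, $|P'|\le C_2$ on the disc $|t|\le2K$, where $C_2$ depends only on
$\varepsilon$. By Jensen's formula, $P'$ has at most $\log_2C_2$ zeros with $|t|\le K$.
\qed

\end{document}
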